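# A Short Proof of the Primal-Dual Guarantee for Approximate Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Komodakis and Tziritas showed that, for labeling problems with nonnegative costs and a semimetric distance, finitely many maximum flow computations produce a labeling and a feasible dual solution satisfying relaxed complementary slackness with factor $2d_{max}/d_{min}$. A short proof is given in which the dual solution is rebuilt after every change of labels, so that no invariant has to be maintained. The same flow argument also proves the guarantees of their original algorithms PD1 (for semimetrics) and PD2$_\mu$ (for metrics). As in their work, termination is proved, but no polynomial bound on the number of iterations is claimed.

## Contents

1. Introduction
2. The primal-dual setting
3. The PD0 algorithm
4. The PD1 algorithm
5. The PD2 and PD3$_a$ algorithms
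6. Further properties of the algorithms

## 1 Introduction

In the Metric Labeling Problem of Kleinberg and Tardos [1], each vertex $p$ of a finite graph $G=(V,E)$ receives a label $x_p$ from a finite set $L$, with $|L|\ge2$. The aim is to minimize

$$C(x)=\sum_{p\in V}c_{p,x_p}+\sum_{(p,q)\in E}w_{pq}d_{x_px_q}.$$

The label costs $c_{p,a}$ and the weights $w_{pq}=w_{qp}$ are nonnegative reals. The distance $d$ is a *semimetric*: $d_{aa}=0$, and $d_{ab}=d_{ba}>0$ for $a\ne b$. It is a *metric* if it also obeys the triangle inequality. Let $d_{min}$ and $d_{max}$ be the least and greatest distances between distinct labels, and put $f=2d_{max}/d_{min}$.

One family of approximation algorithms rounds a linear program [1, 2]. Another uses graph cuts, notably the expansion algorithm of Boykov, Veksler and Zabih [3]. Their analysis gives the factor $f$ by comparison with an optimal labeling, and yields no dual solution. Komodakis and Tziritas [4, 5] connected the two families. Their main result [4, Theorem 3.2] says that, for every semimetric, a flow-based algorithm PD1 returns a feasible primal-dual pair satisfying relaxed slackness conditions with factor $f$. For metrics, [4, Theorem 4.3] gives a similar guarantee for a family PD2$_\mu$. These methods were developed into FastPD [6], of which Kolmogorov [7] gave another derivation. All of these primal-dual algorithms carry a dual solution from move to move, and much of the analysis in [4] consists of following it.

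The closest earlier result that looks only at the final labeling is due to Lang, Sontag and Vijayaraghavan [8]. For the Potts distance, they show that a labeling which no expansion improves solves the linear program in which the weights of its uncut edges are doubled. Strong duality then implies that a dual certificate exists in that case.

This paper offers the following.

- **A proof without invariants (Section 3).** For a fixed labeling, the search for a certificate splits into one flow problem per label, and an infeasible flow problem exhibits a cheaper labeling. The resulting algorithm PD0 attains the conclusions of both theorems of [4] at once, for every semimetric. It needs no editing of the dual, no triangle inequality and no integrality assumption.
- **The original algorithms (Sections 4 and 5).** The same flow argument proves Theorems 3.2, 4.3 and 4.6 of [4] for the algorithms as defined there. Since these algorithms have memory, a one-line invariant remains, but it concerns only two variables per edge. We also obtain the guarantee for PD3$_a$, whose proof is omitted in [4].

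Several ingredients are borrowed. The network, the heights and loads, and the scaling of the dual come from [4], where the even split used below serves to initialize PD2$_\mu$. The alternative between a flow and an obstructing set is that of Gale's theorem [9]. Overestimating the cost of a move so that a cut can find it is also a known device [10, 11]. The only outside fact our proofs use is that a finite network has a maximum flow, and that such a flow has no augmenting path [12].

## 2 The primal-dual setting

### 2.1 The dual program and the slackness conditions

The dual of the relaxation in [2] has a variable $y_p$ for each vertex, and a *balance variable* $y_{pq,a}$ for each ordered pair of neighbors $p\sim q$ and each label $a$. Define the *heights*

$$ht^y_{p,a}=c_{p,a}+\sum_{q\sim p}y_{pq,a}.$$

The dual maximizes $\sum_p y_p$ subject to

$$y_p\le ht^y_{p,a},\qquad y_{pq,a}+y_{qp,b}\le w_{pq}d_{ab}\qquad\text{for all }p\sim q\text{ and }a,b\in L, \tag{1}$$

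where the first constraint is imposed at every vertex. We always take $y_{qp,a}=-y_{pq,a}$, so setting one of these variables also sets the other.

Given a labeling $x$, the *active variables* of an edge are $y_{pq,x_p}$ and $y_{qp,x_q}$. Their sum is its *load*, written $load^{x,y}_{pq}$, which vanishes when $x_p=x_q$. The sum of the active heights is

$$APF^{x,y}=\sum_p ht^y_{p,x_p}=\sum_p c_{p,x_p}+\sum_{(p,q)\in E}load^{x,y}_{pq}. \tag{2}$$

The *relaxed complementary slackness conditions* with factors $f_1,f_2$ are

$$y_p\ge \frac{c_{p,x_p}}{f_1}+\sum_{q\sim p}y_{pq,x_p},\qquad load^{x,y}_{pq}\ge \frac{w_{pq}d_{x_px_q}}{f_2}. \tag{3}$$

If $f_1,f_2\le f$, summing (3) gives $C(x)\le f\sum_p y_p$. If $y$ is feasible, (1) and (2) give $\sum_p y_p\le APF^{z,y}\le C(z)$ for every labeling $z$. When both hold, $x$ is an $f$-approximation.

### 2.2 Three sufficient conditions

Fix $\mu\in[1/f,1]$ and put

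$$D_{pq}(a,b)=\mu w_{pq}d_{ab},\qquad M_{pq}=\mu w_{pq}d_{max},\qquad C_\mu(x)=\sum_p c_{p,x_p}+\sum_{(p,q)\in E}D_{pq}(x_p,x_q).$$

Every algorithm below aims at the following conditions, for all vertices, neighbors and labels:

- **(A)** $ht^y_{p,x_p}\le ht^y_{p,a}$;
- **(B)** $load^{x,y}_{pq}\ge D_{pq}(x_p,x_q)$;
- **(C)** $y_{pq,a}\le M_{pq}$.

We complete the dual solution by setting $y_p=\min_a ht^y_{p,a}$. For $\mu=1/f$ we have $M_{pq}=w_{pq}d_{min}/2$, and this choice of $y_p$ together with (A)–(C) is exactly conditions (16)–(19) of [4].

**Lemma 2.1.** *If (A)–(C) hold, then $\hat y=y/(\mu f)$ is feasible, and $(x,\hat y)$ satisfies (3) with $f_1=\mu f$ and $f_2=f$.*

**Proof:** We have $\hat y_p\le c_{p,a}/(\mu f)+\sum_q\hat y_{pq,a}$ for every $a$, with equality at $a=x_p$ by (A). The equality gives the first half of (3). The inequality gives the first half of (1), because $\mu f\ge1$ and $c_{p,a}\ge0$. Dividing (B) by $\mu f$ gives the second half of (3). Finally, $\hat y_{pq,a}+\hat y_{qp,b}$ is zero if $a=b$, and otherwise (C) bounds it by $2M_{pq}/(\mu f)=w_{pq}d_{min}\le w_{pq}d_{ab}$. □

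## 3 The PD0 algorithm

### 3.1 The idea behind the algorithm

Hold $x$ fixed, and let every edge charge half of its cost to each endpoint:

$$y_{pq,a}=\tfrac12D_{pq}(x_p,x_q)\,\big([x_p=a]-[x_q=a]\big). \tag{4}$$

Brackets denote indicators. We call (4) the *even split* of $x$. Both active variables of an edge equal $\frac12D_{pq}(x_p,x_q)$, so (B) holds with equality and $APF^{x,y}=C_\mu(x)$.

With the active variables fixed, (A) and (C) involve each label $\alpha$ separately. They ask for a flow, bounded by $M$, that lifts $\alpha$ to the active height at every vertex. If there is no such flow, some set of vertices would pay less under $\alpha$ even if its boundary edges charged the top price $M$. Giving this set the label $\alpha$ lowers $C_\mu$.

### 3.2 The network that tests a label

Fix $x$, $y$ and a label $\alpha$. Call an edge *free* if neither end has label $\alpha$. Each direction of a free edge is given a *ceiling* $U_{pq}\ge y_{pq,\alpha}$. Put $g_p=ht^y_{p,\alpha}-ht^y_{p,x_p}$, and form a network on $V\cup\{s,t\}$ with these arcs:

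- $sp$, of capacity $-g_p$, if $g_p<0$;
- $pt$, of capacity $g_p$, if $g_p\ge0$;
- $pq$, of capacity $U_{pq}-y_{pq,\alpha}$, for both directions of every free edge.

To *test* $\alpha$, compute any maximum flow $\phi$. Let $S\subseteq V$ be the set of vertices reachable from $s$ in the residual network. Obtain $x'$ from $x$ by giving $S$ the label $\alpha$. Obtain $y'$ from $y$ by setting

$$y'_{pq,\alpha}=y_{pq,\alpha}+\phi_{pq}-\phi_{qp}\quad\text{on free edges.}$$

The test *passes* if $S=\emptyset$, and *fails* otherwise. No arc enters a vertex already labeled $\alpha$, so the test passes exactly when $x'=x$.

**Properties 3.1.** *The test changes no active variable or active height of $x$, and $y'_{pq,\alpha}\le U_{pq}$ on free edges. Moreover:*

***(a)*** $ht^{y'}_{p,x'_p}=\min\big(ht^y_{p,x_p},\,ht^{y'}_{p,\alpha}\big)$ *for every $p$.*

***(b)*** *If the test fails, then* $APF^{x',y'}<APF^{x,y}$.

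***(c)*** *In $(x',y')$, an edge with no end in $S$ has its old active variables. An edge with $p\in S$ and $x'_q=\alpha$ has load zero. An edge with $p\in S$ and $x'_q\neq\alpha$ has active variables $U_{pq}$ and $y_{qp,x_q}$.*

**Proof:** Only $\alpha$-variables of free edges change, and none of them is active for $x$. The residual capacity from $p$ to $q$ is $U_{pq}-y'_{pq,\alpha}$, which is therefore nonnegative.

Let $g'_p=ht^{y'}_{p,\alpha}-ht^y_{p,x_p}$. By conservation of flow, $g'_p$ is either minus the unused capacity of $sp$ or the unused capacity of $pt$, according to which arc is present. As $t$ is unreachable, $g'_p<0$ implies $p\in S$, and $g'_p>0$ implies $p\notin S$. This is (a). A nonempty $S$ is entered through an unsaturated arc $sp$, and there $g'_p<0$, which gives (b).

The first two cases of (c) are immediate. In the third, the edge is free and leaves $S$, so its residual capacity is zero. □

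A *sweep* tests every label once. It is *idle* if all its tests pass.

**Lemma 3.2.** *Suppose that the active variables of each edge lie in $[0,M_{pq}]$ and that all ceilings satisfy $U_{pq}\le M_{pq}$. Then an idle sweep preserves the active variables and ends with (A) and (C) satisfied. This remains true if the $\alpha$-variables of free edges are reset just before $\alpha$ is tested.*

**Proof:** Neither the tests nor the resets alter an active variable or an active height. After the test of $\alpha$, Property 3.1(a) gives (A) for $\alpha$. Condition (C) for $\alpha$ holds on free edges by the ceilings, and on other edges because $y_{pq,\alpha}$ or its negative is active. The rest of the sweep leaves the $\alpha$-variables alone. □

### 3.3 The algorithm and its guarantee

> **PD0.** Start with any labeling $x$.
>
> 1. Let $y$ be the even split of $x$.
> 2. Test the labels in turn with ceilings $U_{pq}=M_{pq}$, replacing $y$ by $y'$ each time. As soon as a test fails, replace $x$ by $x'$ and return to step 1.
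> 3. If all the tests pass, output $x$ and $\hat y=y/(\mu f)$.

**Theorem 3.3.** *For every semimetric and every $\mu\in[1/f,1]$, PD0 terminates with (A)–(C) satisfied. Its output is feasible and satisfies the relaxed complementary slackness conditions with $f_1=\mu f$ and $f_2=f$. In particular, $\mu=1/f$ gives $f_1=1$ and $f_2=f$.*

**Proof:** Suppose that a test fails. Every load of $(x',y')$ is at least $D_{pq}(x'_p,x'_q)$. Indeed, in the three cases of Property 3.1(c) the load is, respectively, unchanged, zero with equal labels, or at least $M_{pq}$. By (2) and Property 3.1(b),

$$C_\mu(x')\le APF^{x',y'}<APF^{x,y}=C_\mu(x).$$

So no labeling recurs, and eventually a sweep is idle. The even split gives (B), Lemma 3.2 gives (A) and (C), and Lemma 2.1 gives the rest. □

## 4 The PD1 algorithm

We now turn to the algorithms of [4] themselves. Each starts from an arbitrary labeling, tests the labels cyclically, and stops after an idle sweep. Their routine UPDATE_DUALS_PRIMALS is the test of Section 3.2.[^1]

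[^1]: In [4], a vertex already labeled $\alpha$ is joined to $s$ by an arc of capacity one. No flow can use that arc and the vertex keeps its label, so omitting the arc changes nothing.

For PD1, take $\mu=1/f$. The initial dual solution is $y_{pq,a}=M_{pq}([x_p=a]-[x_q=a])$, and the ceilings are $U_{pq}=M_{pq}$. After the test of $\alpha$, the algorithm sets $y_{pq,\alpha}=0$ on every edge whose ends both have label $\alpha$. All these steps respect (C), so every test is well defined.

**Theorem 4.1** ([4, Theorem 3.2])**.** *For every semimetric, PD1 terminates with (A)–(C) satisfied for $\mu=1/f$. Its output is feasible and satisfies the relaxed complementary slackness conditions with $f_1=1$ and $f_2=f$.*

**Proof:** Before every test, *(B) holds and each active variable is $0$ or $M_{pq}$*. This is true initially. By Property 3.1(c), an iteration either keeps the two active variables of an edge, or makes its labels equal and zeroes both, or sets one to $M_{pq}$ and keeps the other. Each case preserves the assertion.

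By (2), $APF$ therefore takes only finitely many values between iterations. Zeroing changes no load, so $APF$ drops at each failed test and is otherwise constant. Hence some sweep is idle. During that sweep the zeroing does nothing, since two opposite nonnegative numbers are already zero. Apply Lemmas 3.2 and 2.1, noting that $\hat y=y$. □

## 5 The PD2 and PD3$_a$ algorithms

### 5.1 Algorithm PD2$_\mu$

Here $d$ is a metric and $\mu\in[1/f,1]$. We drop the subscripts of $D$ and $M$. The algorithm starts from the even split. Before testing $\alpha$, it treats each free edge $(p,q)\in E$, with labels $x_p=a$ and $x_q=b$, as follows:

$$y_{qp,\alpha}\leftarrow D(a,\alpha)-y_{pq,a},\qquad cap_{qp}=0,\qquad cap_{pq}=D(a,\alpha)+D(\alpha,b)-D(a,b). \tag{5}$$

The ceilings are the resulting values of the $\alpha$-variables plus these capacities. After the test, the algorithm *rectifies* each edge that has a negative active variable: that variable becomes zero, and the other becomes the old load. The output is $(x,\hat y)$.

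**Theorem 5.1** ([4, Theorem 4.3])**.** *For every metric and every $\mu\in[1/f,1]$, PD2$_\mu$ terminates. Its output is feasible and satisfies the relaxed complementary slackness conditions with $f_1=\mu f$ and $f_2=f$.*

**Proof:** Before every test, *the active variables of each edge are nonnegative and sum to $D(x_p,x_q)$*. This is true initially. Assuming it, substitute $D(a,b)=y_{pq,a}+y_{qp,b}$ in (5). In both directions the ceiling becomes

$$U_{pq}=D(\alpha,x_q)-y_{qp,x_q}\le M. \tag{6}$$

By Property 3.1(c), every new load is then $D(x'_p,x'_q)$. Rectifying preserves the loads and restores nonnegativity, which proves the assertion.

Thus $APF=C_\mu(x)$ before every test. By Property 3.1(b), each failed test lowers $C_\mu$, so some sweep is idle. During that sweep nothing is rectified. Apply Lemmas 3.2 and 2.1. □

A labeling $z$ is an *$\alpha$-expansion* of $x$ if $z_p\in\{x_p,\alpha\}$ for all $p$.

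**Theorem 5.2** (for $\mu=1$, [4, Theorem 4.6])**.** *For a metric, the labeling $x'$ chosen by PD2$_\mu$ when testing $\alpha$ minimizes $C_\mu$ over all $\alpha$-expansions of $x$.*

**Proof:** Let $z$ be such an expansion. Then $load^{z,y'}_{pq}\le D(z_p,z_q)$. Equality holds if neither label changes or both labels are $\alpha$, and the remaining case follows from $y'_{pq,\alpha}\le U_{pq}$ and (6). By (2) and Property 3.1(a),

$$C_\mu(z)\ge APF^{z,y'}\ge APF^{x',y'}=C_\mu(x').\qquad\square$$

### 5.2 Algorithm PD3$_a$

For a semimetric, $cap_{pq}$ in (5) may be negative. PD3$_a$ is PD2$_{\mu=1}$ with two changes. On such an edge, an arbitrary rule chooses which end plays the role of $p$ in (5), and both capacities are set to zero. After the test, any load exceeding $D(x'_p,x'_q)$ is lowered to that value before rectifying.

**Theorem 5.3.** *For every semimetric, PD3$_a$ terminates. Its output is feasible and satisfies the relaxed complementary slackness conditions with $f_1=f_2=f$.*

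**Proof:** Keep the invariant of Theorem 5.1. On a modified edge, $U_{qp}$ is still given by (6). The other ceiling is $U_{pq}=y_{pq,a}-D(a,\alpha)$, which is at most $M$ and exceeds the value in (6). So the new loads are at least $D(x'_p,x'_q)$. Lowering and rectifying restore the invariant without raising $APF$, and they do nothing after a passed test. Hence each failed test lowers $C$, some sweep is idle, and Lemmas 3.2 and 2.1 apply. □

The other two variants in [4], PD3$_b$ and PD3$_c$, are not treated here.

## 6 Further properties of the algorithms

Since PD0 remembers only the labeling, it can certify a labeling obtained by any means. Suppose that $d$ is a semimetric and that no expansion of $x$ lowers $C_\mu$. By the proof of Theorem 3.3, every test from the even split of $x$ then passes. The tests are independent, because each changes only the variables of its own label and preserves the active heights. So $|L|$ maximum flows, which can be computed in parallel, give a feasible dual solution with

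$$\sum_p\hat y_p\ \le\ \min_z C(z)\ \le\ C(x)\ \le\ f\sum_p\hat y_p.$$

With $\mu=1$, this applies to the output of any implementation of the expansion algorithm that has run to convergence, even one that stores no dual variables.

All the termination arguments above use only the finiteness of a set of states. They hold for real data and any choice of maximum flows, but give no polynomial bound on the number of tests. PD0 also gives up the reuse of flows from which FastPD draws its speed, and we make no claim about its practical performance.
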